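# Fault-Tolerant Remote-Clique: A Constant Factor for Any Number of Faults, and 2 + ε When a Constant Fraction Survives

Claude

*Autonomous unpublished manuscript*

## Abstract

Given integers $2\le q\le k$ and a complete graph with metric edge weights, the *fault-tolerant remote-clique* problem is to choose $k$ vertices so that the lightest clique on $q$ of them is as heavy as possible. Equivalently, an adversary deletes $k-q$ of the chosen vertices before the solution is weighed. The extreme cases $q=k$ and $q=2$ are remote-clique and remote-edge, and both have 2-approximations. For general $q$, the best ratio we know to follow from earlier work is $O(q)$.

We give a deterministic $(2+\varepsilon)$-approximation that runs in polynomial time when $\varepsilon$ is fixed and $k/q$ is bounded, as it is in Byzantine replication. Under the Exponential Time Hypothesis, the factor 2 cannot be improved. We also show that a greedy algorithm has ratio less than 26 for all $q$ and $k$. More generally, the greedy algorithm has ratio at most $2+4e<13$ for maximizing the minimum, over the chosen vertices, of any nonnegative combination of the sorted distances to the others. This replaces the known ratio $2c$ for $c$-dispersion by an absolute constant.

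**Keywords:** approximation algorithms, dispersion, fault tolerance, multiplicative weights, remote-clique

## 1 Introduction

### Motivation

A Byzantine fault-tolerant service with $k=3f+1$ replicas remains correct as long as at most $f$ of them fail [7]. Similar servers tend to fail together, so the replicas should be dissimilar. Birnbaum and Goldman [5] model this requirement by the *remote-clique* problem, which asks for $k$ servers with the largest total pairwise distance. They prove that a greedy algorithm is a 2-approximation.

A large total distance, however, does not give the protection that the service needs. Place $k$ servers at each end of a line segment and $k$ more at distinct interior points. An optimal remote-clique solution uses at most one interior server, since if it used two, moving one of them to an end would increase the weight. At least $\lceil 3f/2\rceil\ge f+1$ replicas therefore share a location, and a single local failure defeats the service. Yet $k$ distinct locations were available.

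What matters is that *every* group of $f+1$ replicas be diverse. One may likewise ask that the $2f+1$ replicas left after any $f$ faults be diverse. Both requests lead to the same problem: choose $k$ vertices to maximize the minimum total distance among any $q$ of them. We ask how much of the guarantee in [5] survives this change.

### Related Work

For remote-clique, Ravi, Rosenkrantz, and Tayi [19] proved a ratio of 4 for a greedy algorithm. Hassin, Rubinstein, and Tamir [13] obtained ratio 2, and Birnbaum and Goldman [5] showed that the greedy algorithm attains it as well. No smaller constant is achievable in polynomial time under the planted clique assumption [6] or the Exponential Time Hypothesis (ETH) [1, 9], although there is a quasipolynomial-time approximation scheme [1]. For *remote-edge*, which maximizes the smallest distance, the best ratio is 2 unless P = NP [19]. Chandra and Halldórsson [8] study these and other measures of dispersion.

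The work closest to ours concerns *$c$-dispersion*. Each chosen vertex is scored by the sum of its distances to the $c$ nearest other chosen vertices, and the smallest score is to be maximized. Partial sums of this kind appear in the location models of Lei and Church [14]. Amano and Nakano [3] gave a $2c^2$-approximation in the plane, and Mishra and Das [17] gave a $2c$-approximation in general metrics. By Lemma 2 below, the latter implies an $O(q)$-approximation for our problem. We know of no earlier constant bound that holds for all $q$ or for all $c$.

Arbitrary weighted sums of sorted distances are the utilities in the *isolation games* of Zhao, Chen, and Teng [20]. Bilò et al. [4] bound the quality of pure equilibria in these games, but such equilibria need not exist. Maximization against adversarial deletions has also been studied for submodular functions [18]. Those results do not apply here, because total pairwise distance is supermodular.

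### Our Results

All of our results concern nonnegative weights that satisfy the triangle inequality.

- Fault-tolerant remote-clique on $n$ vertices has a deterministic $(2+\varepsilon)$-approximation that uses $n^{(k/(q\varepsilon))^{O(1)}}$ arithmetic operations (Theorem 10). This is polynomial for fixed $\varepsilon$ and bounded $k/q$, which covers both $q=f+1$ and $q=2f+1$ when $k=3f+1$. Under ETH, no constant below 2 is achievable in polynomial time (Theorem 16). In this range, fault tolerance leaves the approximation threshold unchanged.
- For all $q$ and $k$, a greedy algorithm has ratio less than $4+8e<26$ and runs in time $O(nk\log k)$ (Theorem 5).
- Suppose that each chosen vertex is scored by the same arbitrary nonnegative combination of its sorted distances to the others. The corresponding greedy algorithm approximates the best minimum score within $2+4e<13$ (Theorem 5). In particular, this holds for $c$-dispersion with any $c$.

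We do not determine the best possible ratio when $k/q$ is unbounded.

### Our Technique

For the greedy algorithm, we first show that the last vertex added scores at least half the optimum. The proof matches the earlier vertices, one at a time, to their nearest unmatched optimal vertices. Grinberg and Petrov [11] use such a matching in ultrametrics. The main difficulty is that the score of an early vertex falls as later vertices arrive. We control this by a system of linear inequalities, in the spirit of the factor-revealing programs of [5]. We combine the inequalities along a randomly shifted geometric sequence, a device used by Goemans and Kleinberg [10].

For the factor $2+\varepsilon$, we use the fact that no vertex of the graph is close, on average, to $q$ optimal vertices. This condition is not convex in the solution. When a fractional solution violates it at a vertex $z$, some ball around $z$ carries too much mass, but we cannot tell which one. We try a constant number of radii and reduce the mass of the chosen ball multiplicatively. The analysis of multiplicative weights [15], applied as in [12] to learning a distribution from counting queries, shows that $O(\log n)$ correct choices suffice. The search tree therefore has polynomial size.

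This search controls the number of vertices in a ball only approximately, which is not enough, since $q-1$ coincident vertices may be harmless while $q$ are fatal. We impose exact quotas around the few places where this can matter. Halving the radii makes the quotas a laminar matroid. The halving costs almost nothing, because it affects only long edges, and these receive double credit in our lower bound on the weight of a clique.

### Organization

Section 2 gives definitions and two elementary lemmas. Section 3 presents the algorithms and their running times, and Section 4 proves their ratios. Section 5 gives the lower bound, and Section 6 lists what remains open.

## 2 Preliminaries

### Notation

Let $V$ be a set of $n$ vertices with symmetric, nonnegative, rational weights $w(u,v)$ that satisfy the triangle inequality. We set $w(v,v)=0$ and allow distinct vertices at distance 0. Let $\Delta$ be the largest weight.

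- For $Q\subseteq V$, $w(Q)$ is the sum of $w(u,v)$ over the unordered pairs in $Q$.
- For a vector $x\in\mathbb R^V$ and a set $X\subseteq V$, $x(X)=\sum_{v\in X}x_v$.
- $B(z,r)=\{v\in V: w(z,v)\le r\}$.
- $d_j(v,T)$ is the $j$th smallest of the distances $w(v,u)$, $u\in T$. If $j>|T|$, it is $\Delta$.
- The *deficiency* of a set $S$ in a ball is $\operatorname{def}_S(z,r)=\max\{0,\ q-|S\cap B(z,r)|\}$.

If $|S|\ge q$, then $\operatorname{def}_S(z,r)$ counts how many of the $q$ members of $S$ nearest to $z$ lie farther than $r$ from $z$. Hence $\int_0^\infty \operatorname{def}_S(z,r)\,dr$ is the sum of the $q$ smallest distances from $z$ to $S$.

### Problem Definitions

Given $2\le q\le k\le n$, the *fault-tolerant remote-clique* problem is to find a $k$-set $S\subseteq V$ maximizing
$$\operatorname{cl}_q(S)=\min_{Q\subseteq S,\ |Q|=q} w(Q).$$
We write $OPT$ for the optimal value.

Given weights $\alpha_1,\dots,\alpha_{k-1}\ge0$, let $h(v,T)=\sum_j\alpha_jd_j(v,T)$. The *ordered dispersion* problem is to find a $k$-set $S$ maximizing
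$$\operatorname{iso}(S)=\min_{v\in S}h(v,S-v).$$
When the first $q-1$ weights are 1 and the rest are 0, we write $\operatorname{st}_q(S)$ for $\operatorname{iso}(S)$. This is the $c$-dispersion objective with $c=q-1$.

### Basic Inequalities

**Lemma 1.** *If $T\subseteq T'$, then $d_j(v,T')\le d_j(v,T)$. Also, $|d_j(u,T)-d_j(v,T)|\le w(u,v)$.*

*Proof.* Adding entries to a list cannot increase its $j$th smallest entry, and every entry is at most $\Delta$. Replacing $v$ by $u$ changes each entry by at most $w(u,v)$. □

**Lemma 2.** *For every $k$-set $S$ and every $z\in V$,*
$$\operatorname{cl}_q(S)\le(q-1)\int_0^\infty\operatorname{def}_S(z,r)\,dr .$$
*Moreover, $\frac q2\operatorname{st}_q(S)\le \operatorname{cl}_q(S)\le(q-1)\operatorname{st}_q(S)$.*

*Proof.* Let $Q$ consist of the $q$ members of $S$ nearest to $z$. Summing $w(u,v)\le w(z,u)+w(z,v)$ over the pairs in $Q$ gives the first inequality. Minimizing it over $z\in S$ gives $\operatorname{cl}_q(S)\le(q-1)\operatorname{st}_q(S)$. Finally, in any $q$-set $Q\subseteq S$, each vertex has total distance at least $\operatorname{st}_q(S)$ to the others, so $2w(Q)\ge q\operatorname{st}_q(S)$. □

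## 3 The Algorithms

### Ordered Greedy

> **Algorithm 1: Ordered Greedy**
>
> 1. Set $T\leftarrow\emptyset$.
> 2. While $|T|<k$, add to $T$ a vertex $v\in V-T$ maximizing $h(v,T)$.
> 3. Return $T$.

If every $\alpha_j$ is 1, this is the algorithm of [5] with $d=1$. If only $\alpha_1$ is nonzero, it is the farthest-point algorithm for remote-edge.

The terms of $h(v,T)$ with $j>|T|$ are the same for every $v$, so they need not be computed. Keeping a sorted list of distances for each vertex gives a running time of $O(nk^2)$. For the weights of $\operatorname{st}_q$, it suffices to keep the $q-1$ smallest distances in a heap, and the time is $O(nk\log k)$.

Throughout, $g$ denotes the value $h(v,T)$ of the vertex chosen in the last step.

### Reweight

Let $0<\varepsilon\le 1/30$ be rational, and put
$$\delta=q/k,\qquad \gamma=\delta^2\varepsilon^3/17 .$$
If $k<10/\gamma^4$, Reweight solves the problem by exhaustive search. Assume from now on that $k\ge10/\gamma^4$. This implies $\gamma k\ge2$ and $q\ge\varepsilon^{-2}$. The algorithm has four ingredients.

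**Targets.** Run Ordered Greedy with the weights of $\operatorname{st}_q$. If $g=0$, return its solution. Otherwise, the *targets* are the numbers $\tau=2g(1-\varepsilon)^i$ for $i=0,1,\dots$, ending with the first that is at most $g/13$. While working with a target $\tau$, we multiply all edge weights by $q/\tau$. The remaining definitions refer to these scaled weights.

**The test.** Define
$$\operatorname{score}(z,S)=\int_0^\infty\operatorname{def}_S(z,r)\,dr+\int_{1/\varepsilon}^\infty\operatorname{def}_S(z,r)\,dr .$$
This is the sum of $\psi(w(z,u))$ over the $q$ members $u$ of $S$ nearest to $z$, where $\psi(t)=t+\max\{0,t-1/\varepsilon\}$. A vertex $z$ is *safe* for $S$ if $\operatorname{score}(z,S)\ge(1-6\varepsilon)q$. A $k$-set $S$ *passes* if at most $\varepsilon q$ of its members are unsafe for it.

**Quotas.** Let $r_i=(1+\varepsilon)^i$, and let $I$ be the least index with $r_I\ge q+8$. Let $\Gamma$ consist of 0 and those integers $\lceil(1+\varepsilon)^j\rceil$, $j\ge0$, that are at most $q$. A *quota system* consists of a set $\mathcal A\subseteq V$ of at most $2/\delta$ *anchors* and, for each anchor $a$, a nonincreasing sequence $b_a(0),\dots,b_a(I)$ of elements of $\Gamma$. A set $S$ *obeys* the system if
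$$\operatorname{def}_S(a,r_i)\ge b_a(i)\qquad\text{for all }a\in\mathcal A,\ 0\le i\le I .$$
Both $I$ and $|\Gamma|$ are $O(\varepsilon^{-1}\log q)$, so there are at most $2^{I+|\Gamma|}=q^{O(1/\varepsilon)}$ such sequences. The number of quota systems is therefore $n^{O(1/(\delta\varepsilon))}$.

**Samples.** Fix a prime $P$ with $n\le P\le 2n$. Let $y\in[0,1]^V$ have $y(V)\le k$ and entries that are multiples of $1/P$.

For each $z\in V$, list $V$ in order of distance from $z$. Cut the list into consecutive blocks, closing a block as soon as its $y$-mass reaches $\gamma k$ or the list ends. There are at most $2/\gamma$ blocks, each of mass at most $2\gamma k$. Let $\mathcal P(z)$ be the family of prefixes of the list that end at the end of a block.

Given $S_0\subseteq V$, call $z$ *accurate* if $\big||S_0\cap X|-y(X)\big|\le\gamma k$ for every $X\in\mathcal P(z)$. Call $S_0$ a *good sample* if

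- $|S_0|\ge y(V)-\gamma k$,
- every anchor is accurate, and
- at most $\gamma k$ members of $S_0$ are inaccurate.

**Lemma 3.** *A good sample exists and can be found deterministically in polynomial time.*

*Proof.* Identify $V$ with a subset of the field $\{0,\dots,P-1\}$. Choose a uniformly random polynomial of degree at most 2 over this field, and put $v$ in $S_0$ if the value at $v$ is less than $Py_v$. The events $v\in S_0$ are 3-wise independent and have probabilities $y_v$ (see [2]).

For any fixed $X$, the variance of $|S_0\cap X|$ is at most $k$. By Chebyshev's inequality, a deviation greater than $\gamma k$ has probability at most $1/(\gamma^2k)$. The first two requirements involve at most $1+4/(\delta\gamma)\le\gamma^{-2}$ sets, so they fail with probability at most $1/(\gamma^4k)$.

Now condition on $z\in S_0$. The other events remain pairwise independent, and the mean of $|S_0\cap X|$ moves by at most $1\le\gamma k/2$. Thus $z$ is inaccurate with conditional probability at most $(2/\gamma)\cdot4/(\gamma^2k)$. The expected number of inaccurate members of $S_0$ is then at most $8/\gamma^3$. By Markov's inequality, the third requirement fails with probability at most $8/(\gamma^4k)$.

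Since $9/(\gamma^4k)<1$, one of the $P^3$ polynomials gives a good sample, and we can check them all. □

> **Algorithm 2: Reweight**
>
> For every target $\tau$ and every quota system, call Visit on the empty sequence. Return a set recorded for the largest target for which any set was recorded.
>
> **Visit**$(X_1,\dots,X_t)$:
>
> 1. Let $x_v$ be proportional to $(1-\gamma/2)^{|\{s\,:\,v\in X_s\}|}$, normalized so that $x(V)=k$.
> 2. Let $y_v$ be $\min\{x_v,1\}$ rounded down to a multiple of $1/P$. Find a good sample $S_0$.
> 3. For each anchor, mark the $\lceil4\gamma k\rceil$ members of $S_0$ nearest to it, or all members if there are fewer. Let $S$ be the set of unmarked members. If $|S|>k$, discard arbitrary members until $|S|=k$.
> 4. While $|S|<k$ and some $v\notin S$ is such that $S+v$ obeys the quotas, add $v$ to $S$.
> 5. If $|S|=k$ and $S$ passes, record $S$.
> 6. Let $\mathcal X$ consist of the set $\{v:x_v>1\}$ and the sets in $\mathcal P(a)$ for all anchors $a$. If $|S|=k$ and $S$ has a member that is accurate and unsafe, choose one such *witness* $z$ and add the sets in $\mathcal P(z)$ to $\mathcal X$.
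> 7. If $t<\lceil4\gamma^{-2}\ln n\rceil$, call Visit$(X_1,\dots,X_t,X)$ for every $X\in\mathcal X$.

We have $|\mathcal X|\le1+(2/\delta+1)(2/\gamma)\le\gamma^{-2}$. Each recursion tree therefore has $n^{O(\gamma^{-2}\log(1/\gamma))}$ nodes, and each node takes polynomial time. There are $O(1/\varepsilon)$ targets. Including the exhaustive search for small $k$, Reweight uses $n^{O(\gamma^{-4})}$ arithmetic operations, on numbers whose length is polynomial in the input size and $1/\gamma$.

## 4 Upper Bounds

### 4.1 Any Number of Faults

The analysis of Ordered Greedy compares both the optimum and the algorithm's value with the last gain $g$. The two comparisons are proved below as Lemmas 6 and 8.

**Lemma 4.** *Let $S$ be the output of Ordered Greedy. Every $k$-set $S^*$ satisfies*
$$\operatorname{iso}(S^*)\le 2g\le(2+4e)\operatorname{iso}(S).$$

We first draw the consequences.

**Theorem 5.** *For all nonnegative weights $\alpha_1,\dots,\alpha_{k-1}$, Ordered Greedy is a $(2+4e)$-approximation for ordered dispersion. With the weights of $\operatorname{st}_q$, it is a $(2-2/q)(2+4e)$-approximation for fault-tolerant remote-clique, for all $2\le q\le k$.*

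*Proof.* The first statement is immediate from Lemma 4. For the second, let $S^*$ maximize $\operatorname{cl}_q$. Lemmas 2 and 4 give
$$OPT\le(q-1)\operatorname{st}_q(S^*)\le(q-1)(2+4e)\operatorname{st}_q(S)\le\frac{2(q-1)}q(2+4e)\operatorname{cl}_q(S).\qquad\square$$

**Lemma 6.** *Every $k$-set $S^*$ satisfies $\operatorname{iso}(S^*)\le2g$.*

*Proof.* Let $T$ be the set of the first $k-1$ greedy choices. We build an injection $\pi:T\to S^*$. First, map each vertex of $T\cap S^*$ to itself. Then take the other vertices of $T$ in any order, and map each to a nearest vertex of $S^*$ that has not yet been used.

Exactly one vertex $v\in S^*$ is never used, and $v\notin T$. Since $v$ was always available, every $u\in T$ satisfies $w(u,\pi(u))\le w(u,v)$. Hence $w(v,\pi(u))\le2w(v,u)$. As $\pi(T)=S^*-v$, it follows that $d_j(v,S^*-v)\le2d_j(v,T)$ for all $j\le k-1$. The vertex $v$ was a candidate in the last step, so $h(v,S^*-v)\le2h(v,T)\le2g$. □

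For the other comparison, fix any $z\in S$. List $S$ as $v_0=z,v_1,\dots,v_{k-1}$ in order of distance from $z$, and put
$$D_j=w(z,v_j),\qquad A_j=\sum_{i>j}\alpha_i,\qquad \sigma=\sum_{i\ge1}\alpha_iD_i=h(z,S-z).$$
Let $p_j$ be whichever of $v_0,\dots,v_j$ the algorithm chose last, and let $U_j$ be the set of all vertices chosen before $p_j$. Define
$$L_j=\sum_{1\le i\le j}\alpha_i\,d_i(p_j,U_j),\qquad \Lambda_j=L_j+A_jD_j .$$
Then $\Lambda_0=0$ and $\Lambda_{k-1}=g$. The next lemma limits the growth in between.

**Lemma 7.** *For all $0\le j<\ell\le k-1$,*
$$\Lambda_\ell-\Lambda_j\le2A_jD_\ell+\sum_{j<i\le\ell}\alpha_iD_i .$$

*Proof.* The vertex $p_\ell$ was chosen no earlier than $p_j$. Thus $U_j\subseteq U_\ell$ and $p_\ell\notin U_j$, and the greedy rule gives $h(p_\ell,U_j)\le h(p_j,U_j)$. Using both parts of Lemma 1,
$$\begin{aligned}
\sum_{i\le j}\alpha_id_i(p_\ell,U_\ell)
&\le\sum_{i\le j}\alpha_id_i(p_\ell,U_j)\\
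&\le L_j+\sum_{i>j}\alpha_i\big(d_i(p_j,U_j)-d_i(p_\ell,U_j)\big)\\
&\le L_j+A_j\,w(p_j,p_\ell)\ \le\ L_j+A_j(D_j+D_\ell).
\end{aligned}$$

Now let $j<i\le\ell$. At least $i$ of the vertices $v_0,\dots,v_i$ differ from $p_\ell$. These belong to $U_\ell$ and lie within distance $D_\ell+D_i$ of $p_\ell$. Hence $d_i(p_\ell,U_\ell)\le D_\ell+D_i$. Adding these terms gives
$$L_\ell\le\Lambda_j+A_jD_\ell+(A_j-A_\ell)D_\ell+\sum_{j<i\le\ell}\alpha_iD_i .$$
Adding $A_\ell D_\ell$ to both sides proves the lemma. □

**Lemma 8.** *$g\le(1+2e)\operatorname{iso}(S)$.*

*Proof.* Summing Lemma 7 along any chain $0=j_0<j_1<\dots<j_m=k-1$ gives
$$g\le\sigma+2\sum_{s=1}^mA_{j_{s-1}}D_{j_s}.\tag{1}$$

We choose the chain at random. Let $\theta$ be uniform in $[0,1)$. For each integer $t$, let $\rho_t=e^{t+\theta}$ and $j(t)=\max\{j:D_j\le\rho_t\}$. The chain consists of 0 and the distinct values of $j(t)$.

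Consider consecutive indices $j<\ell$ in the chain. If $D_\ell=0$, they contribute nothing to the sum in (1). Otherwise, let $t$ be least with $j(t)=\ell$. Then $j=j(t-1)$, so
$$A_jD_\ell\le\rho_t\sum_{i\,:\,D_i>\rho_{t-1}}\alpha_i .$$
Different steps of the chain give different values of $t$. The sum in (1) is therefore at most
$$\sum_i\alpha_i\sum_{t\,:\,\rho_t<eD_i}\rho_t .$$
If $D_i=0$, the inner sum is empty. If $D_i>0$, its expectation is $\int_{-\infty}^{1+\ln D_i}e^s\,ds=eD_i$. Taking expectations in (1) gives $g\le(1+2e)\sigma$. Since $z\in S$ was arbitrary, the lemma follows. □

### 4.2 The Factor 2 + ε

We now analyze Reweight, assuming $k\ge10/\gamma^4$ and $g>0$. The two parts of the following lemma are proved below as Lemmas 11 and 15.

**Lemma 9.** *In terms of the original weights:*

*(a) Every set $S$ recorded for a target $\tau$ has $\operatorname{cl}_q(S)\ge(1-9\varepsilon)q\tau/2$.*

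*(b) If a target satisfies $\tau\le OPT/(q-1)$, then some set is recorded for it.*

**Theorem 10.** *Reweight returns a $k$-set $S$ with $\operatorname{cl}_q(S)\ge(1-10\varepsilon)OPT/2$. Consequently, for all fixed $\varepsilon',\delta_0>0$, fault-tolerant remote-clique with $q\ge\delta_0k$ has a deterministic polynomial-time $(2+\varepsilon')$-approximation.*

*Proof.* Exhaustive search is exact, so assume $k\ge10/\gamma^4$. Lemmas 2 and 4 give
$$g/13\le OPT/(q-1)\le2g .$$
If $g=0$, every solution is optimal. Otherwise, some target $\tau$ lies between $(1-\varepsilon)OPT/(q-1)$ and $OPT/(q-1)$. By Lemma 9(b), the returned set was recorded for a target at least as large as $\tau$. By Lemma 9(a), its value is at least $(1-9\varepsilon)(1-\varepsilon)OPT/2$. The running time was bounded in Section 3. □

For the rest of this section, we fix a target and use the scaled weights, in which $\tau=q$.

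**Lemma 11.** *Lemma 9(a) holds. That is, every $k$-set $S$ that passes has $\operatorname{cl}_q(S)\ge(1-9\varepsilon)q^2/2$.*

*Proof.* Let $Q\subseteq S$ have size $q$. We may assume $w(Q)<q^2/2$. Then some $z_0\in Q$ has $\sum_{u\in Q}w(z_0,u)<q$, so the set $K=Q\cap B(z_0,1/(2\varepsilon))$ has at least $(1-2\varepsilon)q$ members. Consider
$$\sum_{z\in K}\operatorname{score}(z,Q)=\sum_{z\in K}\sum_{u\in Q}\psi(w(z,u)).$$

An edge with both ends in $K$ appears twice. Its weight is at most $1/\varepsilon$, so $\psi$ leaves the weight unchanged. An edge with one end in $K$ appears once, and $\psi$ at most doubles its weight. Hence the sum is at most $2w(Q)$.

On the other hand, $\operatorname{score}(z,Q)\ge\operatorname{score}(z,S)$, and at least $(1-3\varepsilon)q$ members of $K$ are safe for $S$. Thus $2w(Q)\ge(1-3\varepsilon)(1-6\varepsilon)q^2\ge(1-9\varepsilon)q^2$. □

We turn to part (b). Let $S^*$ be an optimal solution. By Lemma 2 and the hypothesis on the target,
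$$\int_0^\infty\operatorname{def}_{S^*}(z,r)\,dr\ge q\qquad\text{for every }z\in V.\tag{2}$$

We single out one quota system. Call $z\in V$ *heavy* if $|S^*\cap B(z,4)|>q/2$. Let $\mathcal A$ be a maximal set of heavy vertices with pairwise distances greater than 8. Every heavy vertex is within distance 8 of $\mathcal A$. The balls $B(a,4)$, $a\in\mathcal A$, are disjoint, so $|\mathcal A|\le2/\delta$.

Let $b_a(i)$ be the largest element of $\Gamma$ that is at most $\operatorname{def}_{S^*}(a,2r_i+4)$. These sequences are nonincreasing, and
$$\frac{\operatorname{def}_{S^*}(a,2r_i+4)}{1+\varepsilon}\le b_a(i)\le\operatorname{def}_{S^*}(a,2r_i+4).\tag{3}$$
From now on, "the quotas" refers to this system.

**Lemma 12.** *The set $S^*$ obeys the quotas. If $S$ obeys them and $|S|<k$, then $S+v$ obeys them for some $v\notin S$.*

*Proof.* The first statement follows from (3), since deficiency is nonincreasing in the radius.

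A quota with $b_a(i)=0$ is vacuous. Any other quota says that $|S\cap B(a,r_i)|\le q-b_a(i)$. We claim that the balls of the nonvacuous quotas form a laminar family. Balls with the same anchor are nested. Suppose that two such balls $B(a,r_i)$ and $B(a',r_j)$ meet, where $a\ne a'$ and $i\ge j$. Then $w(a,a')\le2r_i$, so $B(a,2r_i+4)$ contains the disjoint balls $B(a,4)$ and $B(a',4)$. It therefore contains more than $q$ members of $S^*$. By (3), $b_a(i)=0$, a contradiction.

Integer upper bounds on a laminar family define a matroid. Since $S^*$ is an independent set of size $k$, the second statement is the augmentation property of this matroid. □

The next lemma shows that, in the presence of the quotas, approximate counts are enough.

**Lemma 13.** *Let $S$ be a $k$-set that obeys the quotas. If $z\in V$ satisfies*
$$|S\cap B(z,r)|\le|S^*\cap B(z,r)|+\varepsilon^3q\qquad\text{for all }r\ge0,$$
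*then $z$ is safe for $S$.*

*Proof.* Write $\varphi(r)=\operatorname{def}_S(z,r)$ and $\varphi^*(r)=\operatorname{def}_{S^*}(z,r)$. Both are nonincreasing and integer-valued, and
$$\varphi(r)\ge\varphi^*(r)-\varepsilon^3q .\tag{4}$$

If $z$ is not heavy, then (4) gives $\varphi(r)\ge q/4$ for $r\le4$, so the score is at least $q$. Assume then that $z$ is heavy, and let $a$ be an anchor with $w(z,a)\le8$. Put $M=\varepsilon^{-2}$ and $\kappa=2+3\varepsilon$.

Let $M\le r\le q$, and let $i$ be least with $r_i\ge r+8$. Then $1\le i\le I$, $r_i\le(1+\varepsilon)(r+8)$, and $B(z,r)\subseteq B(a,r_i)$. Since $\varepsilon r\ge30$,
$$2r_i+12\le(2+2\varepsilon)r+28+16\varepsilon\le\kappa r .$$
Hence $B(a,2r_i+4)\subseteq B(z,\kappa r)$. The quotas and (3) now give
$$\varphi(r)\ge b_a(i)\ge\frac{\varphi^*(\kappa r)}{1+\varepsilon}.\tag{5}$$

If $\varphi^*(\kappa q)>0$, then (5) gives $\varphi(q)\ge1$, and again the score is at least $q$. Otherwise $\varphi^*(\kappa r)=0$ for all $r\ge q$, so $\varphi(r)\ge\varphi^*(\kappa r)/(1+\varepsilon)$ for all $r\ge M$. Using this bound above $M$ and (4) below $M$,
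$$\begin{aligned}
\operatorname{score}(z,S)&=\int_0^M\varphi+\int_{1/\varepsilon}^M\varphi+2\int_M^\infty\varphi\\
&\ge\int_0^M\varphi^*+\int_{1/\varepsilon}^M\varphi^*+\frac2{\kappa(1+\varepsilon)}\int_{\kappa M}^\infty\varphi^*\ -\ 2\varepsilon q .
\end{aligned}$$

The second integral pays for the missing interval $[M,\kappa M]$. Indeed, by monotonicity,
$$\int_{1/\varepsilon}^M\varphi^*\ge(1-\varepsilon)M\varphi^*(M)\ge\frac{1-\varepsilon}{1+3\varepsilon}\int_M^{\kappa M}\varphi^* .$$
Both $(1-\varepsilon)/(1+3\varepsilon)$ and $2/(\kappa(1+\varepsilon))$ are at least $1-4\varepsilon$. By (2), the score is at least $(1-4\varepsilon)q-2\varepsilon q=(1-6\varepsilon)q$. □

It remains to find a node of the recursion tree at which the counts are approximately right. At a node with vector $x$, call a set $X$ *overweight* if
$$x(X)>|S^*\cap X|+\gamma k .$$

**Lemma 14.** *The recursion tree has a node at which no member of $\mathcal X$ is overweight.*

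*Proof.* Starting at the root, follow an overweight member of $\mathcal X$ for as long as possible. Suppose that this takes us through $X_1,\dots,X_t$. Let $\eta=\gamma/2$ and $\mu_s=|S^*\cap X_s|/k$. Let $Z_s$ be the sum of the unnormalized vertex weights in step 1 after $s$ updates, so that $Z_0=n$.

Since $X_s$ was overweight when it was chosen, $Z_s\le Z_{s-1}(1-\eta(\mu_s+\gamma))$. Therefore
$$Z_t\le n\exp\Big(-\eta\gamma t-\eta\sum_s\mu_s\Big).$$
A member of $S^*$ belongs on average to $\sum_s\mu_s$ of the sets $X_1,\dots,X_t$. By convexity, and since $1-\eta\ge e^{-\eta-\eta^2}$ for $\eta\le1/2$,
$$Z_t\ge k(1-\eta)^{\sum_s\mu_s}\ge k\exp\Big(-\eta^2t-\eta\sum_s\mu_s\Big).$$

Together these give $t\le4\gamma^{-2}\ln(n/k)$, which is less than the depth limit in step 7. The walk therefore stopped because no member of $\mathcal X$ was overweight. □

**Lemma 15.** *Lemma 9(b) holds. Specifically, a set is recorded at the node given by Lemma 14.*

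*Proof.* We first show that if $z$ is accurate and no member of $\mathcal P(z)$ is overweight, then
$$|S_0\cap B(z,r)|\le|S^*\cap B(z,r)|+4\gamma k\qquad\text{for all }r\ge0.\tag{6}$$
The ball is a prefix of the list for $z$. Hence there are $X'\in\mathcal P(z)\cup\{\emptyset\}$ and $X\in\mathcal P(z)$ that differ by at most one block and satisfy $X'\subseteq B(z,r)\subseteq X$. Then
$$|S_0\cap X|\le y(X)+\gamma k\le x(X')+3\gamma k\le|S^*\cap X'|+4\gamma k,$$
which gives (6).

Inequality (6) applies to every anchor. In step 3, each ball around an anchor either loses all of its members of $S_0$ or loses at least $4\gamma k$ of them. Afterward, it contains no more members of $S$ than of $S^*$. So $S$ obeys the quotas, and by Lemma 12, step 4 extends it to a $k$-set that obeys them.

Next we bound the number of vertices added in step 4. The set $X_0=\{v:x_v>1\}$ is not overweight, so truncating $x$ at 1 removes mass
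$$x(X_0)-|X_0|\le x(X_0)-|S^*\cap X_0|\le\gamma k .$$
Rounding down removes at most $n/P\le\gamma k$ more. Since the sample is good, $|S_0|\ge k-3\gamma k$. At most $(2/\delta)\cdot5\gamma k$ vertices are marked. Therefore
$$|S-S_0|\le13\gamma k/\delta .\tag{7}$$

Suppose that $S$ does not pass, so that it has more than $\varepsilon q$ unsafe members. By (7) and the definition of a good sample, at most $14\gamma k/\delta\le\varepsilon q$ members of $S$ are inaccurate. Step 6 therefore finds a witness $z$.

The witness is accurate, and $\mathcal P(z)\subseteq\mathcal X$, so (6) holds for $z$. Combining (6) and (7), for every $r$ we have
$$|S\cap B(z,r)|\le|S^*\cap B(z,r)|+17\gamma k/\delta=|S^*\cap B(z,r)|+\varepsilon^3q .$$
By Lemma 13, $z$ is safe, which contradicts its choice. Hence $S$ passes and is recorded. □

This completes the proofs of Lemma 9 and Theorem 10.

## 5 Lower Bound

The known reduction for remote-clique [1, 6, 9] extends to every value of $q$ by averaging. The *density* of a $k$-set in a graph is its number of edges divided by $\binom k2$.

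We use the following theorem of Manurangsi [16]. There is a constant $C>0$ such that, under ETH, no polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, distinguishes the case in which the graph has a $k$-clique from the case in which every $k$-set has density at most $n^{-1/(\log\log n)^C}$.

**Theorem 16.** *Let $q(k)$ be any polynomial-time computable function with $2\le q(k)\le k$, and let $0<\varepsilon<1$. Under ETH, fault-tolerant remote-clique restricted to $q=q(k)$ has no deterministic polynomial-time $(2-\varepsilon)$-approximation.*

*Proof.* Given a graph, assign weight 2 to its edges and weight 1 to all other pairs of distinct vertices. These weights satisfy the triangle inequality.

If the graph has a $k$-clique, then $OPT=2\binom q2$. A $(2-\varepsilon)$-approximation then returns a set $S$ in which every $q$-subset has average edge weight at least $2/(2-\varepsilon)\ge1+\varepsilon/2$. Averaging over these subsets shows that $S$ itself has average edge weight at least $1+\varepsilon/2$, and hence density at least $\varepsilon/2$. For large $n$, computing the density of $S$ distinguishes the two cases. □

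## 6 Discussion

Under ETH, Theorems 10 and 16 show that the approximation threshold is exactly 2 whenever a constant fraction of the chosen vertices survives. In particular, one can require every $f+1$ of $3f+1$ replicas to be diverse and still come arbitrarily close to the guarantee that [5] gives for total diversity. The exponent in the running time of Reweight is very large, so that algorithm serves to locate the threshold and is not practical. Ordered Greedy is fast and has a constant ratio for every number of faults.

Three questions remain. First, when $k/q$ is unbounded, we know only that the best ratio lies between 2 (under ETH) and $4+8e$. Second, we have not shown that the ratios in Theorem 5 are tight for Ordered Greedy. Third, it would be valuable to reach $2+\varepsilon$ for $k=3f+1$ in a running time whose exponent does not depend on $\varepsilon$.
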